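# Weighted Shortest Paths and Neighborhood Sketching in Almost-Linear Time and Sublinear Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *all-distances sketches (ADSs)* of a graph often occupy more memory than the graph does. Akiba and Yano proposed building a compressed form of them directly. Their method has no worst-case saving, its running time grows with the diameter, and it needs small edge lengths. We show that less than one bit of working memory per vertex is enough.

Consider a directed graph with $n$ vertices, $m$ edges, and polynomially bounded nonnegative integer lengths, given by read-only sorted in- and out-adjacency arrays. For $\log n\le K\le n^{1/100}$, we compute exact single-source shortest paths deterministically in $(m+n)K^{O(\log K)}$ time with $O(n/K)$ bits. In particular, $(m+n)^{1+o(1)}$ time and $o(n)$ bits are attainable together. Given read-only random ranks and $k=n^{o(1)}$, the same holds for listing all exact bottom-$k$ ADSs, with high probability. For undirected graphs, we also store all ADSs with stretch $1+\varepsilon$ in $O(m+n)$ words, with retrieval time polynomial in $k\log n$ for fixed $\varepsilon$.

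**Keywords:** Graphs; All-distances sketches; Shortest paths; Time-space trade-offs

## 1. INTRODUCTION

Closeness centrality, closeness similarity, and timed influence are all defined through shortest-path distances. Evaluating them throughout a large network with one search per vertex is too slow, so they are estimated from sketches. The *all-distances sketch (ADS)* [7, 8] serves all three purposes. It holds about $k\ln n$ entries per vertex, where $k$ controls the accuracy.

Akiba and Yano [2] identified memory as the obstacle to using ADSs. Their *sketch retrieval shortcuts (SRS)* keep some of the entries and recover the others on demand. A small final structure is of limited use if its construction needs the full sketches, so they also gave a *direct* construction, which calls the retrieval algorithm on the unfinished structure. Ideally, such a construction would have three properties.

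- **Generality:** It is exact on weighted directed graphs.
- **Speed:** Its time is almost linear in the graph size, whatever the diameter.
- **Compactness:** Its working memory is provably small on every graph.

The direct construction of [2] is limited to small integer lengths, and its time bound contains the diameter as a factor. Moreover, SRSs can be as large as ADSs.

The difficulty is already present for a single shortest-path search. Linear-time breadth-first search is known with about $n\log_2 3$ bits [12], and fast space-efficient versions of Dijkstra's algorithm use $\Omega(n)$ bits [10]. Barnes, Buss, Ruzzo, and Schieber [3] decide directed reachability with $n/2^{\Theta(\sqrt{\log n})}$ bits, in polynomial time of high degree. A recent catalytic counterpart takes randomized time $O(mn^{2+\varepsilon})$ [6]. Polynomial time with sublinear space was obtained for weighted distances by Chakraborty, Datta, and Shandilya [5]. We know of no earlier algorithm for weighted shortest paths in general graphs that combines almost-linear time with $o(n)$ bits.

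### 1.1 Contributions

Throughout, lengths are nonnegative integers bounded by $n^{O(1)}$. The graph is given by read-only in- and out-adjacency arrays sorted by neighbor ID. Our main result is the following.

**Theorem 1.1:** *Let $G$ be a directed graph, $s$ a vertex, and $\log n\le K\le n^{1/100}$. A deterministic algorithm outputs all distances from $s$ and a shortest-path tree in $(m+n)K^{O(\log K)}$ time with $O(n/K)$ bits of working memory. It leaves an index of $O(n/K)$ bits from which, with access to $G$, any $d(s,y)$ is retrieved in $(1+m/n)K^{O(\log K)}$ time.*

For example, $O(n/\log n)$ bits suffice for time $(m+n)2^{O((\log\log n)^2)}$. The time is almost linear whenever $K=2^{o(\sqrt{\log n})}$. For every fixed $\gamma>0$, time $O((m+n)n^\gamma)$ is attained with $n/2^{\Omega(\sqrt{\log n})}$ bits, the space bound of [3]. Appendix A shows that the factor $m/n$ in the retrieval time is necessary.

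**Theorem 1.2:** *Let $G$ and $K$ be as above, let $k\le n^{1/100}$, and let independent uniform ranks be given as read-only input. With probability at least $1-n^{-2}$ over the ranks, each of the following is achieved with $O(n/K)$ bits of working memory.*

1. *The exact ADSs of all vertices are output, vertex by vertex, in $(m+n)k^4K^{O(\log K)}$ time.*
2. *An index of $O(n/K)$ bits is built in $(m+n)(kK)^{O(\log(kK))}$ time. With access to $G$ and the ranks, it returns any exact ADS in $(1+m/n)(kK)^{O(\log(kK))}$ time.*

On undirected graphs, allowing a small stretch makes retrieval polynomial.

**Theorem 1.3:** *Let $G$ be undirected, $k\ge1$, and $0<\varepsilon\le1$. There are a function $\tilde d$, independent of the ranks and satisfying $d\le\tilde d\le(1+\varepsilon)d$, and a structure of $O(m+n)$ words with the following property. With probability at least $1-n^{-2}$ over the ranks, it returns the ADS of any vertex with respect to $\tilde d$ in $(k\log n/\varepsilon)^{O(\log(2/\varepsilon))}$ time.*

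The independence of $\tilde d$ from the ranks means that the estimators of [8] keep their guarantees with respect to $\tilde d$. For comparison, the distance oracles of [1, 4] save a factor $K$ in space at a query cost of $K^{\Theta(1/\varepsilon)}$. The exponent here is $O(\log(2/\varepsilon))$.

All three theorems rest on one structure, the *label retrieval anchors (LRA)*. It stores the distances of a small fraction of the vertices and recomputes the others locally. Following the principle of direct construction in [2], we run Dijkstra's algorithm while keeping its past work only in this compressed form.

**Organization.** Section 2 fixes the model, and Section 3 reduces ADSs to shortest-path labels. Section 4 defines LRAs. Section 5 builds them from known labels, and Section 6 builds them directly, proving Theorems 1.1 and 1.2. Section 7 proves Theorem 1.3, and Section 8 concludes.

## 2. PRELIMINARIES

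### 2.1 Notations

Graphs have vertex set $V=\{0,\dots,n-1\}$ and no loops or parallel edges. We assume that $n$ is sufficiently large, and $\log$ has base 2. We use a word RAM with $\Theta(\log n)$-bit words, read-only input, and write-only output. A degree or an adjacency entry, including its length, is read in constant time. Dictionaries are balanced search trees. An integer $K$ is *admissible* if $\log n\le K\le n^{1/10}$.

**Table 1: Notations.**

| Notation | Description |
|---|---|
| $\ell(x,y)$, $d(x,y)$ | Edge length and distance. |
| $r(v)$, $\mathcal A(u)$ | Rank of $v$ and ADS of $u$. |
| $k$, $K$ | Accuracy and space-saving parameters. |
| $a$, $\varphi$ | Initial values and labels. |
| $\varphi_\theta$ | The truncated labels $\min(\varphi,\theta)$. |
| $\sigma(x,y)$ | Slack of an edge. |

### 2.2 Labels and Tie-Breaking

Let $a$ assign to each vertex a nonnegative integer bounded by $n^{O(1)}$, computable in polylogarithmic time and $O(1)$ words. The *label* of $y$ is
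$$\varphi(y)=\min_{x\in V}\,\bigl(a(x)+d(x,y)\bigr).$$
For distances from $s$, put $a(s)=0$ and give every other vertex a value larger than all finite distances. The function $\varphi_\theta=\min(\varphi,\theta)$ is the label function of $\min(a,\theta)$.

To *normalize* an instance, replace $\ell(x,y)$ by $n^2\ell(x,y)+n+y-x$, and replace $a(x)$ by $n^2a(x)+x$. All lengths become positive, and the new label of $y$ is
$$n^2\varphi(y)+n\,h(y)+y,$$
where $h(y)<n$ is the fewest edges on a path attaining $\varphi(y)$. Normalized labels are therefore distinct, and they reveal both the original label and $h(y)$. If $h(y)=0$, the label of $y$ is its initial value. Otherwise, the predecessor $x$ of $y$ on an optimal path has $h(x)=h(y)-1$.

### 2.3 A Family of Vertex Sets

We use the polynomial sets of Kautz and Singleton [13]. For a prime $p$, let $v_0,v_1,\dots$ be the base-$p$ digits of $v$, and put $f_v(\alpha)=\sum_i v_i\alpha^i$ over $\mathbb F_p$. Define
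$$C^p_{\alpha,\beta}=\{v\in V\mid f_v(\alpha)=\beta\}.$$
Each such set has at most $\lceil n/p\rceil$ members, because the higher digits of a member determine its lowest digit. For $v\ne w$, the polynomials $f_v$ and $f_w$ agree on at most $\log n$ points.

**Lemma 2.1:** *Let $K\ge\log n$ and $K^3\le p\le2K^3$. For uniform $\alpha,\beta$, the set $C^p_{\alpha,\beta}$ meets any fixed set of $K^2$ vertices with probability at least $1/(4K)$.*

**Proof.** A vertex is included with probability $1/p$, and a pair with probability at most $K/p^2$. By inclusion-exclusion, the probability is at least $K^2/p-K^5/(2p^2)\ge K^2/(2p)\ge 1/(4K)$. □

## 3. ALL-DISTANCES SKETCHES

### 3.1 Definition

Each vertex has an independent uniform rank $r(v)\in[0,1)$. Ranks can be compared with each other and with powers of $1/2$ in constant time. As in [2], $w$ is *closer* to $u$ than $v$ if $(d(u,w),w)<(d(u,v),v)$ lexicographically.

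**Definition 3.1** (ADS [8])**:** *$\mathcal A(u)$ consists of the pairs $(v,d(u,v))$ such that $d(u,v)<\infty$ and fewer than $k$ vertices closer to $u$ than $v$ have rank at most $r(v)$.*

This definition and the next lemma apply to any function $d:V\times V\to[0,\infty]$ fixed independently of the ranks.

### 3.2 Reduction to Labels

Put $t=\lceil\log n\rceil$ and $\mu=2k+\lceil32\ln n\rceil$, and take a prime $q$ with $4\mu t<q\le8\mu t$. Let $V_j=\{v\mid r(v)<2^{-j}\}$. Let $\mathcal X$ be the list of all sets $V_j\cap C^q_{\alpha,\beta}$ with $0\le j\le t$. Its length is
$$R=(t+1)q^2=O((k+\log n)^2\log^3n).$$

**Lemma 3.2:** *With probability at least $1-n^{-2}$, the following holds for every $u$. Given the member of each $X\in\mathcal X$ closest to $u$, together with its distance, $\mathcal A(u)$ can be computed in $O(R^2)$ time and $O(R)$ words.*

**Proof.** Ignore vertices at infinite distance. Let $P_i$ be the $i$ vertices closest to $u$, or all of them if there are fewer. For each $u$ and $j$, we require that

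- $|P_{\mu2^j}\cap V_j|\ge k$, provided that $|P_{\mu2^j}|=\mu2^j$;
- $|P_{\mu2^{j+1}}\cap V_j|\le4\mu$.

By Chernoff bounds, each requirement fails with probability at most $e^{-\mu/8}\le n^{-4}$. A union bound gives the stated probability.

Let $v\in\mathcal A(u)$, and take the least $j\ge0$ with $v\in P_{\mu2^{j+1}}$. Then $v\in V_j$. This is trivial for $j=0$. For $j>0$, at least $k$ closer vertices lie in $V_j$, and they would exclude $v$ if $r(v)\ge2^{-j}$.

Fewer than $4\mu$ members of $V_j$ are closer than $v$. Since $q>4\mu t$, some $\alpha$ satisfies $f_w(\alpha)\ne f_v(\alpha)$ for all these members $w$. Thus $v$ is the closest member of $V_j\cap C^q_{\alpha,f_v(\alpha)}$.

The given vertices therefore include all of $\mathcal A(u)$. Apply the test of Definition 3.1 among the given vertices only. Every member of $\mathcal A(u)$ passes. If $v\notin\mathcal A(u)$, consider the $k$ closest vertices of rank at most $r(v)$. They are closer than $v$ and belong to $\mathcal A(u)$, so $v$ fails. □

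Finding closest members is a label problem. Reverse the graph, multiply its lengths by $n$, put $a(v)=v$ on $X$, and use a sufficiently large value elsewhere. If $u$ reaches $X$, its label is $\min_{v\in X}(n\,d(u,v)+v)$.

## 4. LABEL RETRIEVAL ANCHORS

Throughout Sections 4 and 5, $K$ is admissible.

### 4.1 Underlying Idea

As in [3], storing the labels of every $K$-th level of a shortest-path forest leaves each vertex within $K$ edges of a known label. A blind backward search of that depth may still visit the whole graph. Repeated squaring [14] shortens the paths, but it also squares the degrees.

We use stored labels to bring the degrees down after each squaring. A stored out-neighbor of $x$ gives a *lower* bound on the label of $x$, as landmarks do in A* search [11]. This bound shows that an edge $(x,y)$ cannot offer $y$ less than its true label, unless the edge has smaller slack than all edges from $x$ to stored vertices. Few edges beat the best edge of a sample, for the same reason that few vertices enter an ADS [7]. The degree thus returns to $K^{O(1)}$, however large it was.

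Two points need care. First, ties can make us discard an edge that lies on a shortest path. We show that the label of its head is then revealed exactly. Second, on a dense graph we cannot read the whole array of every neighbor. We therefore search in blocks of increasing size, under a budget.

### 4.2 Definition and Properties

Fix a function $\psi:V\to\{0,\dots,U\}$ to be stored, where $U=n^{O(1)}$. The *slack* of an edge is $\sigma(x,y)=\psi(x)+\ell(x,y)-\psi(y)$. The edge is *tight* if its slack is zero.

**Definition 4.1:** *A* system *for $\psi$ is a pair $(H,b)$, where $H$ is a graph on $V$ with nonnegative slacks and $b$ is a function with $b\ge\psi$. A vertex $y$ is a* root *if $b(y)=\psi(y)$. The system has* depth *at most $h$ if every vertex is reached from a root by a path of at most $h$ tight edges.*

A *probe* reads a degree, an entry of a sorted adjacency array, or a value of $b$.

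#### 4.2.1 Anchors and Prices

Suppose that $H$ has at most $\delta n$ edges, where $1\le\delta\le n+1$. Let $D=2^J$ satisfy $K\delta\le D<2K\delta$, so that $J=O(K)$. A vertex is *heavy* if its in- or out-degree exceeds $D$. At most $2n/K$ vertices are heavy.

Split each adjacency array into consecutive *$j$-blocks* of $2^j$ entries, the last of which may be shorter. For a vertex that is not heavy, a $J$-block is the whole array.

Let $S$ be a set of *anchors* that contains all heavy vertices. An edge is *inner* if neither end is in $S$. For an inner edge $e=(x,y)$ and an integer $\tau$, a *witness* is an edge $(x,z)$ with $z\in S$ and
$$\psi(z)-\ell(x,z)+\ell(x,y)\ge\tau.$$
This test uses $\psi$ only on $S$. Its left-hand side satisfies
$$\psi(z)-\ell(x,z)+\ell(x,y)=\psi(y)+\sigma(x,y)-\sigma(x,z).\tag{1}$$

Let $\mathrm{price}(e,\tau)=2^j$ for the least $j\le J$ such that the $j$-block of $e$ in the out-array of $x$ contains a witness. If there is no witness, the price is $2D$. Let $\mathrm{cost}(y,\tau)$ be the total price of the inner edges entering $y$. The cost is nondecreasing in $\tau$ and does not increase when $S$ grows.

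The same definitions apply to the *reverse instance*, in which all edges are reversed and $\psi$ is replaced by $-\psi$. Reversal preserves slacks.

**Definition 4.2:** *$S$ is* valid *if it contains all heavy vertices and $\mathrm{cost}(y,\psi(y))\le2DK^4$ for every $y\notin S$, and the corresponding inequality holds in the reverse instance.*

#### 4.2.2 Filtering

**Algorithm 1:** Filtering the edges that enter $y\notin S$.
```
Procedure Filter(y)
1  τ(y) ← the largest integer τ in [−U, U] with cost(y, τ) ≤ 2DK⁴;
2  F(y) ← the inner edges e entering y with price(e, τ(y)) = 2D;
3  return τ(y), F(y);
```

**Lemma 4.3:** *Let $S$ be valid and $y\notin S$. Then $\tau(y)\ge\psi(y)$ and $|F(y)|\le K^4$. If a tight inner edge $(x,y)$ is not in $F(y)$, then $\tau(y)=\psi(y)$ and $x$ has a tight edge into $S$.*

**Proof.** Validity gives $\tau(y)\ge\psi(y)$. Each member of $F(y)$ uses $2D$ of the budget, so $|F(y)|\le K^4$. An omitted tight inner edge has a witness $(x,z)$. By (1),
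$$\psi(y)\le\tau(y)\le\psi(y)-\sigma(x,z)\le\psi(y),$$
so equality holds throughout. □

Let $F^{\mathrm{rev}}(x)$ be the set of edges leaving $x$ that Filter keeps in the reverse instance. Let $H'$ consist of the inner edges $(x,y)$ that lie in both $F(y)$ and $F^{\mathrm{rev}}(x)$. Put $b'=\psi$ on $S$. For $y\notin S$, put
$$b'(y)=\min\Bigl\{b(y),\ \tau(y),\ \min_{(z,y)\in H,\ z\in S}\bigl(\psi(z)+\ell(z,y)\bigr)\Bigr\}.$$

We now square. The graph $H''$ has an edge $(x,y)$, with $x\ne y$, whenever $H'$ has a two-edge path from $x$ to $y$. Its length is the least length of such a path. Put
$$b''(y)=\min\Bigl\{b'(y),\ \min_{(x,y)\in H'}\bigl(b'(x)+\ell(x,y)\bigr)\Bigr\}.$$
We call $(H'',b'')$ the *successor* of $(H,b)$ under $S$.

**Lemma 4.4:** *If $(H,b)$ has depth at most $h$ and $S$ is valid, then the successor is a system for $\psi$. Its depth is at most $\lfloor h/2\rfloor$, and its in- and out-degrees are at most $K^8$.*

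**Proof.** Nonnegative slacks and Lemma 4.3 give $b'\ge\psi$ and $b''\ge\psi$. Slacks add along paths, so they are nonnegative in $H''$. The degrees of $H'$ are at most $K^4$, so those of $H''$ are at most $K^8$.

We claim that if a tight edge $(x,y)$ of $H$ is missing from $H'$, then $b'(y)=\psi(y)$. There are three cases.

1. If $x\in S$ or $y\in S$, this follows from the definition of $b'$.
2. If the edge is inner and not in $F(y)$, then $\tau(y)=\psi(y)$ by Lemma 4.3.
3. If the edge is inner and not in $F^{\mathrm{rev}}(x)$, apply Lemma 4.3 to the reverse instance. It gives a tight edge $(z,y)$ of $H$ with $z\in S$.

Roots of $(H,b)$ remain roots of $(H',b')$. Take a tight path of at most $h$ edges from a root to a given vertex. Keep the part that starts at its last root of $(H',b')$. By the claim, this part lies in $H'$. If it has an odd number of edges, its second vertex is a root of $(H'',b'')$, and we drop its first edge. Pairing the remaining edges gives a tight path in $H''$ that starts at a root and has at most $\lfloor h/2\rfloor$ edges. □

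**Definition 4.5** (LRA)**:** *Let $(H_0,b_0)$ have depth at most $h$, where $1\le h\le n$, and let $L=\lceil\log(h+1)\rceil$. An* LRA *consists of sets $S_0,\dots,S_{L-1}$ of size $O(n/K)$, stored with their values of $\psi$. Each $S_i$ is valid for $(H_i,b_i)$, and $(H_{i+1},b_{i+1})$ is the successor under $S_i$.*

We write $\delta_0$ for the value of $\delta$ at level 0, and use $\delta=K^8$ at all later levels. An LRA occupies $O(nL/K)$ words. The successor systems are never stored.

### 4.3 Retrieving a Label from an LRA

By Lemma 4.4, the last system has depth zero, so $b_L=\psi$. We retrieve $\psi(y)$ by simulating a probe to $b_L(y)$.

**Lemma 4.6:** *Suppose that a probe to $(H_0,b_0)$ takes $K^{O(1)}$ time and $O(K^8)$ words. Given $S_0,\dots,S_{i-1}$ and their values, a probe at level $i\ge1$ takes $\delta_0K^{O(i)}$ time and $O(iK^8)$ words.*

**Proof.** Consider one level. To evaluate a price, locate the edge in the array of its tail by binary search, and scan its blocks in increasing order of size. This takes $O(\log n+\mathrm{price})$ probes. We stop evaluating a cost as soon as it exceeds the budget. With binary search on $\tau$, Filter therefore takes $\delta K^{O(1)}$ probes and other steps, and $O(K^4)$ words.

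An adjacency array of $H'$ requires at most $K^4+1$ calls to Filter. A value of $b'$ requires at most one call and a scan of $D$ entries. A probe to the successor requires $O(K^4)$ such arrays and values, followed by sorting at most $K^8$ entries.

Thus the first level multiplies the time by $\delta_0K^{O(1)}$, and each later level multiplies it by $K^{O(1)}$. Each level holds $O(K^8)$ words. □

Since $K\le n^{1/10}$ and $L=O(K)$, this working space is $O(n/K)$ words.

## 5. CONSTRUCTION VIA LABELS

In this section we assume that a subroutine for $\psi$ is available. Section 6 removes this assumption.

### 5.1 Selecting Anchors

Call an inner edge $e=(x,y)$ *$j$-open* if $\mathrm{price}(e,\psi(y))>2^j$. By (1), this means that its $j$-block contains no edge into $S$ of slack at most $\sigma(e)$. Let $N_j(S)$ be the number of $j$-open edges. It is nonincreasing in both $j$ and $S$, and $N_0(S)\le nD$. Moreover,
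$$\mathrm{price}(e,\psi(y))=1+\sum_{j=0}^{J}2^j\,[e\text{ is }j\text{-open}].\tag{2}$$

Fix a prime $p$ with $K^3\le p\le2K^3$. Algorithm 2 treats small blocks first, which makes the larger blocks cheap to examine.

**Algorithm 2:** Selecting anchors for one direction.
```
Procedure Select-Anchors(H, ψ)
1  S ← the heavy vertices;
2  for j = 1, …, J do
3      while N_j(S) > 2K²nD / 2^j do
4          add to S the set C = C^p_{α,β} that minimizes N_j(S ∪ C);
5  return S ∪ { y ∉ S | cost(y, ψ(y)) > 2DK⁴ };
```

We also run it on the reverse instance and take the union of the two results.

**Lemma 5.1:** *The resulting set is valid and has size $O(n/K)$.*

**Proof.** Validity follows from Line 5, because costs do not increase when anchors are added.

Consider stage $j$. The out-arrays of vertices that are not heavy contain at most $nD/2^j$ many $j$-blocks. In each block, mark the $K^2$ edges of least slack, or all edges if there are fewer. While the condition in Line 3 holds, at least half of the $j$-open edges are unmarked.

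An unmarked edge ceases to be $j$-open if $C$ contains the head of a marked edge of its block. These $K^2$ heads are distinct. By Lemma 2.1, a random $C$ reduces $N_j$ by at least $N_j/(8K)$ in expectation, so the best $C$ does at least as well.

At the start of the stage, $N_j\le N_{j-1}\le4K^2nD/2^j$. The stage thus ends within $8K$ iterations. In total, Line 4 adds at most $8KJ\lceil n/p\rceil=O(n/K)$ vertices.

By (2), the costs at Line 5 sum to at most $nD+2(J+1)K^2nD=O(K^3nD)$. Hence only $O(n/K)$ of them exceed $2DK^4$. □

**Lemma 5.2:** *Select-Anchors uses $nK^{O(1)}$ calls to $\psi$, $\delta nK^{O(1)}$ probes and other steps, and $O(n/K)$ words.*

**Proof.** The algorithm evaluates $O(KJp^2)=K^{O(1)}$ counts $N_j$. For one count, first store $\psi$ on the candidate anchor set. Then go through the vertices $y$, call $\psi(y)$ once, and examine each inner edge $e$ entering $y$ in blocks of size up to $2^j$.

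An edge takes $O(\log n+\min\{\mathrm{price}(e,\psi(y)),2^j\})$ probes. The minimum equals $1+\sum_{i<j}2^i[e\text{ is }i\text{-open}]$. The bounds established in the earlier stages therefore limit the total to $O(K^3nD)$ probes. Line 5 is evaluated in the same way. □

### 5.2 Compressing Truncated Labels

**Lemma 5.3:** *Consider a normalized instance on $G$, and suppose that a subroutine for $\varphi_\theta$ is given. An index for $\varphi_\theta$ can be built with $nK^{O(1)}$ calls, $(m+n)K^{O(\log K)}$ further time, and $O(n\log K/K)$ words. It retrieves any value in $(1+m/n)K^{O(\log K)}$ time, without using the subroutine.*

**Proof.** Group the vertices with $\varphi(y)<\theta$ by $h(y)\bmod K$, and store the labels of the smallest of the $K$ groups, $Z$. Let $b_0=\varphi_\theta$ on $Z$ and $b_0=\min(a,\theta)$ elsewhere.

Then $(G,b_0)$ is a system for $\varphi_\theta$ of depth at most $K-1$. Indeed, a vertex with $\varphi(y)\ge\theta$ is a root. From any other vertex, at most $K-1$ predecessor steps lead to $Z$ or to a vertex with $h=0$.

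Build an LRA for this system level by level, with $\delta_0=1+m/n$ and $L=\lceil\log K\rceil$. By Lemma 5.2, level 0 makes $(m+n)K^{O(1)}$ probes to $G$. Each later level makes $nK^{O(1)}$ probes, which are simulated by Lemma 4.6. □

## 6. DIRECT CONSTRUCTION

We now raise $\theta$ in phases. Each phase finds the next $B=\lceil n/K\rceil$ labels explicitly and then compresses all labels found so far. In Sections 6.1 and 6.2, the instance is normalized and $K$ is admissible.

### 6.1 Extending the Known Labels

Suppose that we have an index for $\varphi_\theta$. Call $y$ *old* if $\varphi(y)<\theta$. One retrieval decides whether $y$ is old and, if so, gives its label. For $\theta'>\theta$, Algorithm 3 computes the labels on the *window*
$$W=\{y\mid\theta\le\varphi(y)<\theta'\}.$$

A retrieval for every scanned edge would cost about $m^2/n$ in total. To avoid this, call an edge $(x,y)$ *used* if $x$ is settled and $Q[x]+\ell(x,y)<\theta'$. One dictionary lookup tests this. If a used edge enters a vertex that is absent from $Q$, that vertex has already been found to be old.

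**Algorithm 3:** Computing the labels in a window.
```
Procedure Extend(θ, θ')           // fails as soon as |Q| > B
1   Q ← an empty dictionary;
2   for each y that is not old do
3       g ← the minimum of a(y) and of φ(x) + ℓ(x,y) over old in-neighbors x;
4       if g < θ' then Q[y] ← g;
5   while Q contains an unsettled vertex do
6       x ← the unsettled vertex with the least Q[x];
7       for each edge (x,y) with Q[x] + ℓ(x,y) < θ' do
8           if y ∈ Q then Q[y] ← min(Q[y], Q[x] + ℓ(x,y));
9           else if no used edge enters y then
10              if y is not old then Q[y] ← Q[x] + ℓ(x,y);
11      mark x as settled;
12  return Q;
```

Lines 2–4 are executed in at most $K$ batches of at most $B$ consecutive vertices $y$. For each batch, we go through all $x\in V$, retrieve $\varphi_\theta(x)$, and scan the edges leaving $x$.

Line 9 scans the blocks of the in-array of $y$ that contain $(x,y)$, in increasing order of size. It stops when it finds a used edge or has scanned the whole array.

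**Lemma 6.1:** *Extend fails if $|W|>B$. Otherwise, it returns exactly the vertices of $W$ with their labels.*

**Proof.** Let $y$ be a vertex that is not old. When the first edge entering $y$ reaches Line 8, either $y$ is already in $Q$ or Line 10 inserts it. Hence Line 9 discards only edges into old vertices. The procedure is therefore Dijkstra's algorithm on the vertices that are not old, started from the values of Line 3, with tentative values of at least $\theta'$ ignored.

Every tentative value is at least the true label, so $Q\subseteq W$ at all times. Labels increase along an optimal path. An optimal path to a vertex of $W$ thus consists of a possibly empty old prefix followed by vertices of $W$. Line 3 gives the first of these vertices its true label. Unless it fails, the algorithm therefore settles all of $W$ correctly. □

**Lemma 6.2:** *Extend runs in $(m+n)K^{O(\log K)}$ time and $O(n/K)$ additional words.*

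**Proof.** Lines 2–4 use $O(Kn)$ retrievals and $O(Km)$ edge scans. Line 10 is reached at most once per vertex $y$, because a used edge enters $y$ at every later visit.

Line 9 advances from a $j$-block to a $(j+1)$-block only if the current edge is the first edge of its $j$-block to reach Line 8. For a vertex of in-degree $\Delta>2^j$, this happens at most $\lceil\Delta/2^j\rceil$ times, with $O(\Delta)$ probes in total. Summing over vertices and over $j$ gives $O(m\log n)$ probes. Locating the edges by binary search obeys the same bound. Lemma 5.3 bounds the time per retrieval. □

### 6.2 The Complete Algorithm

Let $U=1+\max_y a(y)$, so that $\varphi_U=\varphi$. Start with $\theta=0$, for which $\varphi_\theta$ is identically zero. While $\theta<U$, do the following.

1. By binary search, find the largest $\theta'\le U$ for which Extend succeeds, and keep its result $Q$. Labels are distinct, so $\theta'\ge\theta+1$.
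2. Evaluate $\varphi_{\theta'}(y)$ as the retrieved label if $y$ is old, as $Q[y]$ if $y\in Q$, and as $\theta'$ otherwise. Apply Lemma 5.3 to this subroutine.
3. Discard the previous index and $Q$, and set $\theta\leftarrow\theta'$.

The new index does not refer to the previous one. The retrieval time therefore does not grow from phase to phase.

**Lemma 6.3:** *This algorithm builds an index for $\varphi$ in $(m+n)K^{O(\log K)}$ time and $O(n\log K/K)$ words.*

**Proof.** Correctness follows by induction from Lemmas 5.3 and 6.1. If $\theta'<U$, then the window for $\theta'+1$ has more than $B$ vertices. As labels are distinct, the chosen window has exactly $B$. There are thus at most $K+1$ phases.

Each phase makes $O(\log n)$ calls to Extend and one application of Lemma 5.3. The latter makes $nK^{O(1)}$ subroutine calls, each of which takes $(1+m/n)K^{O(\log K)}$ time. At most two indexes exist at any moment. □

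### 6.3 Distances and Sketches

**Proof of Theorem 1.1.** Normalize the single-source instance, and apply Lemma 6.3 with the admissible parameter $K^3$. The space is $O(n\log n\log K/K^3)=O(n/K)$ bits. All distances are obtained by $n$ retrievals.

For the tree, hold the labels of one batch of $\lceil n/K^3\rceil$ vertices at a time, and go through all vertices and their outgoing edges. Report one tight edge entering each reachable vertex of the batch other than $s$. Normalized lengths are positive, so these edges form a shortest-path tree. □

The bounds on the index hold for any initial values $a$, and in particular for those of Section 3.2.

**Proof of Theorem 1.2.** Assume the event of Lemma 3.2.

For part 1, divide $V$ into $O(KRt)$ batches of at most $n/(KRt)$ vertices. For each batch, solve the $R$ label problems one after another, keeping only the labels of that batch. These take $O(n/K)$ bits. Then output the sketches of the batch. The total time is $(m+n)R^2K^{O(\log K)}$, and $R^2\le k^4K^{O(1)}$.

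For part 2, build and keep all $R$ indexes, applying Lemma 6.3 with the admissible parameter $(KR)^3$. Each takes $O(n/(KR))$ bits. A query retrieves $R$ labels and applies Lemma 3.2. The bounds follow from $KR=(kK)^{O(1)}$. □

## 7. POLYNOMIAL RETRIEVAL ON UNDIRECTED GRAPHS

The exponent in Lemma 4.6 is logarithmic in the depth. On undirected graphs, a stretch of $1+\varepsilon$ lets us reduce the depth to $O(1/\varepsilon)$. For this step we use the balls of Thorup and Zwick [15] and the ball-to-ball walks of [1, 4].

### 7.1 Short Approximate Walks

Replace each vertex by a path of zero-length edges with one copy per incident edge, keeping one copy of an isolated vertex. The new graph has $n'=\Theta(m+n)$ vertices and maximum degree 3. Identify each original vertex with one of its copies. Put
$$s=\lceil2/\varepsilon\rceil,\qquad h=2s,\qquad N=(h+1)n',\qquad K=Rh^2\lceil\log N\rceil.$$
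If $K>N^{1/10}$, running Dijkstra's algorithm at query time already meets the bounds of Theorem 1.3 with $\tilde d=d$. We therefore assume that $K\le N^{1/10}$.

For a set $\Pi$ of *pivots*, let $\rho(y)=d(y,\Pi)$, and let $\bar y$ be a nearest pivot if one is reachable. The *ball* of $y$ is $\Gamma(y)=\{x\mid d(y,x)<\rho(y)\}$. The *inverse ball* of $x$ is $\{y\mid x\in\Gamma(y)\}$.

Sampling pivots with probability $1/K$ gives balls of expected size at most $K$. By Markov's inequality, some sample has at most $3n'/K$ pivots and total ball size at most $3n'K$. Add to it every vertex whose ball or inverse ball has more than $K^2$ members. Balls only shrink, and a pivot has an empty ball and an empty inverse ball. We obtain $O(n'/K)$ pivots, with all balls and inverse balls of size at most $K^2$. We store $\rho(y)$ and $\bar y$ for every $y$.

A *hop* from $y$ stays at $y$ with length 0, follows an edge, or moves to some $x\in\Gamma(y)$ with length $d(y,x)$. Among hops with the same ends, we keep the shortest.

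The hops leaving or entering a vertex can be listed in $K^{O(1)}$ time and $O(K^2)$ words. For a ball, stop Dijkstra's algorithm at radius $\rho(y)$. For the inverse ball of $x$, run Dijkstra's algorithm from $x$, and expand $y$ only if it is reached at distance less than $\rho(y)$. This finds every member $y$, because any $y'$ on a shortest path from $x$ to $y$ satisfies $\rho(y')\ge\rho(y)-d(y',y)>d(x,y')$.

Let $\eta(w,v)=0$ if $w=v$. Otherwise, let $\eta(w,v)=\rho(w)+d(\bar w,v)$, which is infinite if $w$ reaches no pivot. Define $\tilde d(u,v)$ as the minimum, over all walks of $h$ hops from $u$ to any $w$, of the length of the walk plus $\eta(w,v)$. This definition does not involve the ranks.

**Lemma 7.1:** *$d\le\tilde d\le(1+\varepsilon)d$.*

**Proof.** The first inequality is the triangle inequality. For the second, follow a shortest path from $u_0=u$ to $v$. Suppose that $u_i\ne v$. If $v\in\Gamma(u_i)$, put $u_{i+1}=v$. Otherwise, let $u_{i+1}$ be the first later vertex of the path outside $\Gamma(u_i)$, so that $d(u_i,u_{i+1})\ge\rho(u_i)$. In both cases, two hops lead from $u_i$ to $u_{i+1}$ with the exact distance.

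If $v$ is reached within $s$ such steps, then $\tilde d(u,v)=d(u,v)$. Otherwise, some $i<s$ has $\rho(u_i)\le d(u,v)/s$. Ending the walk at $u_i$ gives $\tilde d(u,v)\le d(u,v)+2\rho(u_i)\le(1+\varepsilon)d(u,v)$. □

### 7.2 Storing the Sketches

**Proof of Theorem 1.3.** Form a layered graph on the $N$ pairs $(y,i)$ with $0\le i\le h$. For each hop from $y$ to $x$ and each $i<h$, add an edge from $(x,i)$ to $(y,i+1)$ whose length is $n$ times that of the hop. Degrees are $O(K^2)$, and adjacency arrays are generated on demand.

Fix $X\in\mathcal X$ and a sufficiently large $M=n^{O(1)}$. Put $a(w,i)=M$ for $i>0$, and
$$a(w,0)=\min\Bigl\{M,\ \min_{v\in X}\bigl(n\,\eta(w,v)+v\bigr)\Bigr\}.$$
To evaluate $a$, it suffices to store the closest member of $X$ to each pivot, with its distance. This takes $O(n'/K)$ words. Whenever $u$ reaches $X$, the label of $(u,h)$ is $\min_{v\in X}(n\,\tilde d(u,v)+v)$.

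The layered graph and $a$ form a system of depth at most $h$ for these labels. Lemma 5.1 provides an LRA of $O(N\log(h+1)/K)=O(n'/R)$ words. All $R$ structures together take $O(m+n)$ words, as do the graph and the information on the ranks. By Lemma 4.6, the $R$ labels of $(u,h)$ are retrieved in time
$$K^{O(\log(h+1))}=(k\log n/\varepsilon)^{O(\log(2/\varepsilon))}.$$
Lemma 3.2, applied to $\tilde d$, yields the sketch. □

## 8. CONCLUSIONS

We have shown that shortest-path labels can be compressed to a fraction of a bit per vertex while they are being computed, and remain quickly retrievable. For polynomially bounded integer lengths, this gives exact distances, and exact ADSs for $k=n^{o(1)}$, in almost-linear time and sublinear working memory. The bounds are asymptotic. We have neither optimized the constants in the exponents nor implemented the algorithms.

It remains open whether the overhead $K^{O(\log K)}$ can be made polynomial. For Theorem 1.1, this would decide directed reachability in polynomial time and $n^{1-\Omega(1)}$ bits. A lower bound of the form $K^{\Omega(\log K)}$ is known for $K=n^{\Omega(1)}$ in the node-named jumping automaton model [9]. That model does not allow edges to be followed backward, so the bound does not apply to our algorithms.

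## APPENDIX

## A. THE AVERAGE DEGREE IS NECESSARY

**Lemma A.1:** *Let $N$ be even and sufficiently large, and let $1\le\Delta\le N$. There is a family of graphs with $n=\Theta(N)$ and $m=\Theta(\Delta N)$ on which any deterministic single-source distance index of $N/2$ bits needs $\Omega(\Delta)$ probes to the graph for some query.*

**Proof.** Join the source to $\Delta$ middle vertices by edges of length 1. Join every middle vertex to each of $N$ targets by an edge of length 2. Choose $N/2$ targets, and for each of them shorten one incoming edge to length 1. There are $\binom N{N/2}\Delta^{N/2}$ such inputs.

Suppose that every query makes at most $T$ probes. Fix the contents of the index, and query all targets in order, never probing the same edge twice. The run is determined by which of its at most $TN$ probes find a shortened edge. Its answers identify the chosen targets. If $j$ shortened edges were found, at most $\Delta^{N/2-j}$ inputs agree with the run. Hence
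$$\binom N{N/2}\Delta^{N/2}\le2^{N/2}\sum_j\binom{TN}{j}\Delta^{N/2-j}\le2^{N/2}\Delta^{N/2}e^{TN/\Delta}.$$
Since $\binom N{N/2}\ge2^N/(N+1)$, we obtain $T=\Omega(\Delta)$. □
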